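# Vehicle Platooning by Local Sorting: The Cost of Limited Position Changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vehicles in a platoon share the savings from drafting by changing places. On the road, each of the $n$ vehicles can move only $K$ positions between consecutive segments. We determine what this limit costs. The benchmark is a fractional plan, in which the platoon is reordered freely and continuously. The unit of loss is $\omega$, the difference in usage between the first and last positions over a longest segment. Given energy budgets that some fractional plan meets, we show that a rule which only exchanges neighbors exceeds no budget by more than $2\lceil n/K\rceil\omega$, however long the journey. This yields polynomial-time, asymptotically optimal schedules for total and maximum energy usage, with heterogeneous vehicles. We then let the plan vary along the route and be revealed online, as happens with en-route charging. For every $n$, every $K$ and every profile of positional savings, the least battery reserve with which such plans can be followed is $\Theta(\omega n/K+\Gamma)$. Here $\Gamma=O(\omega\log n)$ is the value of an explicit linear program. The bound is attained by performing $K$ rounds of odd–even transposition sort per segment.

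**2020 Mathematics Subject Classification:** Primary 90B06. Secondary 68W27, 68W25, 90C27.

## 1 Introduction

A vehicle uses less energy at the back of a platoon than at the front. The platoon must therefore be *resequenced* during its journey if no battery is to run out early. If the vehicles could be reordered instantly, planning would be a linear program. In practice they pass one another in traffic, and each can move only a few places between road segments.

Chen and Hall (2026a) model this by letting each of $n$ vehicles move at most $K$ positions at a time. For a journey of $m$ segments, they minimize the maximum energy usage in $O\big((\log n+m\log K)\,n\,(2K)^{2m^2K+m}\big)$ time. This is polynomial when $m$ and $K$ are fixed. Their heuristics for long journeys assume unlimited moves, and they leave the combination of resequencing and charging for future research.

We ask how much the limit on moves costs over a long journey. A complete reordering takes about $n/K$ segments, during which vehicles consume energy in the wrong positions. By the time it ends, a different order may be needed. There is also no spare capacity for repairing the error, because the positions offer the same total savings in every order. One might therefore expect the loss to grow with the length of the journey. We show that it does not, and that a rule using only comparisons between neighbors is optimal up to a constant factor.

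Let $\omega$ be the difference in usage between the first and last positions over a longest segment. Our contributions are the following.

1. We give a rule that meets any fractionally achievable energy budgets to within $2\lceil n/K\rceil\omega$ per vehicle. It needs to know neither the savings rates nor the segment lengths. In general, no schedule does better than $(n-1)\omega/K$.

2. We deduce polynomial-time algorithms for minimizing total and maximum usage under limited position changes, with $n$, $m$ and $K$ all part of the input. For comparable segment lengths and savings rates bounded away from 1, the relative error in the objective and in the battery constraints is $O(n/(Km))$.

3. Our main result is that a rule of the same kind follows an arbitrary, changing fractional plan online. Over every stretch of the route, each vehicle exceeds its planned usage by at most $\Gamma+64(n-1)\omega/K$.

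4. We prove a matching lower bound, up to an absolute constant, for every $n$, $K$ and savings profile. It applies to all deterministic online policies that respect the limit $K$.

5. We apply the main result to charging, and to savings rates that change between segments.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats fixed budgets and Section 5 treats changing plans. Section 6 gives the two applications, and Section 7 lists open questions.

## 2 Related Literature

### 2.1 Platoon resequencing

Srisomboon and Lee (2021) and Guo and Meng (2025) evaluate experimentally several rules that reorder vehicles by state of charge. Zheng and Guo (2025) use reinforcement learning, with the number of position changes as one objective. Liu et al. (2026) coordinate resequencing with charging and compare their procedure with benchmark policies.

Chen and Hall (2026a) introduce the model used here. They classify the complexity of most of its cases, and show that feasibility is strongly NP-hard even for identical vehicles. Chen and Hall (2026b) study the matching problem behind the case left open there.

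For identical usage rates and unlimited moves, the analysis of heuristic HEU1 in Chen and Hall (2026a) shows that sorting keeps all usages within $\omega$ of each other. Section 4 extends that argument to unequal budgets and limited moves. Sorting by remaining budget is the idea of the level algorithm of Horvath et al. (1977). Averaging over a group that always holds the best positions appears in the analysis of greedy vote manipulation by Zuckerman et al. (2009).

### 2.2 Following a fractional plan

Rounding a fractional plan with small cumulative error is the subject of the chairman assignment problem (Tijdeman 1980). Online versions are known as *cup games*, and what we call the reserve is there called the backlog.

The greedy rule has backlog $O(\log n)$ with one processor (Adler et al. 2003), and with any number of identical processors that stays constant over time (Kuszmaul 2020). In our terms, these are profiles with two savings rates and unlimited moves. When the number of processors varies, the optimal backlog is $\Theta(n)$ (Kuszmaul and Westover 2021).

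We use two ideas from these papers. One is to bound the sum of the $l$ largest errors for every $l$. The other is to anchor some cups while a smaller game is played on the rest. Niles-Weed et al. (2026) similarly keep partial sums inside a permutohedron when balancing vectors by permutations. Adler et al. (2005) show that greedy rounding has bounded error on every polytope.

### 2.3 Research gap and contributions

All the algorithms in Section 2.2 may choose an entirely new assignment at each step. Bender et al. (2015) do restrict movement, but in a different game, where one server travels between cups and empties them. Work on sorting changing data, such as Anagnostopoulos et al. (2011), assumes random changes and measures errors in rank.

Here the keys change adversarially, and every sorting error feeds back into later keys. To our knowledge, no bound independent of the journey length was known under limited position changes. The main new step is an induction over time scales in Section 5.2. It shows that when the errors come close to their bound, few vehicles have keys near the critical value, and local exchanges have time to order those few exactly.

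## 3 Preliminaries

### 3.1 Problem statement and notation

There are $n\ge2$ vehicles. Segment $t=1,\dots,m$ has length $D_t\le D_{\max}$ and starts at location $t$. Let $L=\sum_tD_t$. Position $k$ has savings rate $\eta_k$, where $0\le\eta_1\le\dots\le\eta_n<1$. Let $\lambda_k=1-\eta_k$ and $p_t=D_t\lambda$.

If vehicle $j$ is in position $k$ on segment $t$, its *usage* is $y_t(j)=p_t(k)$. It consumes $\delta_jy_t(j)$ units of energy, where $\delta_j>0$ is its nominal rate. Thus usage is measured in distance driven alone. Let $u_j=\sum_ty_t(j)$.

An initial order $\pi_1$ and an integer $1\le K\le n$ are given. A schedule is *$K$-limited* if no vehicle moves more than $K$ positions at any location. In the notation of Chen and Hall (2026a), problem $n,m\mid\pi_1,pc\le K\mid MU$ asks for a $K$-limited schedule that drives segment 1 in order $\pi_1$ and minimizes $\max_j\delta_ju_j$. The constraints are $\delta_ju_j\le A_j$, where $A_j$ is the energy available to vehicle $j$. The $TU$ version minimizes $\sum_j\delta_ju_j$.

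Define
$$\omega(a,b)=D_{\max}(\eta_b-\eta_a)\quad(a\le b),\qquad \omega=\omega(1,n),\qquad \tau=\lceil n/K\rceil .$$
We assume $\omega>0$, since otherwise the order is irrelevant.

A vector is *sorted* if it is non-increasing. Let $\sigma_l(v)$ be the sum of the $l$ largest entries of $v$. We write $v\prec\mu$ if $\sigma_l(v)\le\sigma_l(\mu)$ for all $l$, with equality for $l=n$.

Let $\Pi(p)$ be the convex hull of the permutations of a sorted vector $p$. Any $l$ entries of a point of $\Pi(p)$ sum to at most the first $l$ entries of $p$, and to at least the last $l$. A *fractional plan* is a sequence of vectors $x_t\in\Pi(p_t)$. These are exactly the usages attainable with instant, unlimited reordering within segments. The total usage of any plan, and hence of any schedule, lies in $\Pi(L\lambda)$.

### 3.2 Preliminary results

Each vehicle carries a real *key*. An *odd round* examines the position pairs $(1,2),(3,4),\dots$, and an *even round* examines $(2,3),(4,5),\dots$. The vehicles of a pair exchange places if the rear one has the strictly larger key. These are the rounds of odd–even transposition sort (Habermann 1972).

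Our algorithms alternate odd and even rounds throughout the journey, and perform $K$ rounds per location. Their schedules are therefore $K$-limited. Let $N_t:\mathbb R^n\to\mathbb R^n$ be the effect of the rounds at location $t$ on the keys, listed by position.

Parts (i) and (ii) of the next lemma are classical (Knuth 1998, Section 5.3.4).

**Lemma 1.**

*(i) Any sequence of rounds preserves entrywise inequalities between vectors. It commutes with applying a non-decreasing function to all entries.*

*(ii) Suppose $v$ takes its maximum value in all positions before $a$, and its minimum value in all positions after $b$. Then any $b-a+1$ consecutive rounds sort $v$.*

*(iii) Suppose $v_r=N_r(v_{r-1}+x_r)-p_r$ for $s<r\le t$, and all differences $x_r(i)-p_r(k)$ lie in $[\alpha_r,\beta_r]$. Then every entry of $v_t-N_t\cdots N_{s+1}(v_s)$ lies in $[\sum_r\alpha_r,\sum_r\beta_r]$.*

**Proof:** Part (i) holds because each round replaces pairs of entries by their maximum and minimum.

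In part (ii), no exchange involves a position outside $[a,b]$. By (i), it suffices to sort a 0–1 vector of length $\ell=b-a+1$, say with $h$ ones. By induction on $i$, the $i$th one from the front advances in every round from round $i+1$ until it reaches its final position. This holds whichever parity comes first. That one has at most $\ell-h$ places to go, so it arrives by round $i+\ell-h\le\ell$.

For part (iii), part (i) gives $N_r(v_{r-1})+\alpha_r\le v_r\le N_r(v_{r-1})+\beta_r$ entrywise. The claim follows by induction, using (i) again. ∎

### 3.3 Overview of the results

Table 1 summarizes the bounds. The reserve and the quantity $\Gamma$ are defined in Section 5.

**Table 1.** Results for $K$-limited schedules.

| Quantity | Result | Bound | Reference |
|---|---|---|---|
| Excess over budget | Upper bound | $2\lceil n/K\rceil\omega$ | Theorem 1 |
| Excess over budget | Lower bound, worst profile | $(n-1)\omega/K$ | Proposition 1 |
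| $TU$, $MU$ and constraints | Relative error | $2\lceil n/K\rceil\omega/(L\lambda_n)$ | Corollary 1 |
| Online reserve | Upper bound | $\Gamma+64(n-1)\omega/K$ | Theorem 2 |
| Online reserve | Lower bound, every profile | $\max\{\Gamma/80,\ (n-1)\omega/(8K)\}$ | Theorem 3 |

## 4 Meeting Energy Budgets

Each vehicle $j$ has a usage budget $B_j$. The following algorithm moves vehicles with more budget left toward the front.

**Algorithm Budget**

**Step 0:** Give vehicle $j$ the key $B_j$.

**Step 1:** Drive the first $\tau$ segments, performing $K$ rounds after each. Leave the keys unchanged.

**Step 2:** After driving each later segment $t$, subtract $y_t(j)$ from the key of each vehicle $j$, and perform $K$ rounds.

**Theorem 1.** *Algorithm Budget runs in $O(nKm)$ time. For every $x\in\Pi(L\lambda)$, its schedule satisfies*
$$\min_j\,(B_j-u_j)\ \ge\ \min_j\,(B_j-x_j)-2\tau\omega .$$

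**Proof:** The running time is clear. If $m\le\tau$, then all $u_j$ and $x_j$ lie in $[L\lambda_n,L\lambda_1]$, which has length at most $\tau\omega$. So assume $m>\tau$.

Step 1 performs $\tau K\ge n$ rounds and therefore sorts the budgets. Renumber the later segments as $1,2,\dots$. Let $v_0$ be the sorted budgets, and let $v_t$ list the keys by position just after the subtraction for segment $t$. Then
$$v_t=N_t(v_{t-1})-p_t .$$
This includes $t=1$, because rounds leave $v_0$ unchanged.

Call the cut between positions $k$ and $k+1$ *intact at time $t$* if
$$\min_{i\le k}v_s(i)\ge\max_{i>k}v_s(i)\qquad\text{for }s=0,\dots,t .$$
No vehicle crosses such a cut during $N_1,\dots,N_{t+1}$. The intact cuts divide the positions into intervals, which we call *groups*. We prove by induction on $t$ that
$$\text{the entries of }v_t\text{ in any group }[a,b]\text{ at time }t\text{ differ by at most }\tau\,\omega(a,b).\tag{1}$$
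At time 0, all groups are singletons.

*Old groups.* Let $[a,b]$ be a group at time $t-1$, and let $a\le i<j\le b$. The map $N_t$ permutes the keys within this group, and $p_t(i)\ge p_t(j)$. The induction hypothesis therefore gives $v_t(i)-v_t(j)\le\tau\omega(a,b)$.

For the opposite difference, note that up to time $t$ the positions $[a,b]$ behave as a separate platoon. Apply Lemma 1 to that platoon, with $s=\max\{0,t-\tau\}$. The vector $N_t\cdots N_{s+1}(v_s)$ is sorted, either because $\tau K\ge n$ or because $v_0$ is sorted. By part (iii), $v_t$ differs from it by a vector whose entries lie in an interval of length $\tau\omega(a,b)$. Hence $v_t(j)-v_t(i)\le\tau\omega(a,b)$. So each old group still satisfies the bound in (1) at time $t$.

*Merged groups.* A group $[a,b]$ at time $t$ is a union of consecutive old groups. Let $\theta$ lie strictly between the least and greatest entries of $v_t$ on $[a,b]$, but outside the range of entries of each of these old groups. Each of them is then entirely above or entirely below $\theta$, and both kinds occur.

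If all those above $\theta$ came first, the cut after them would still be intact, which is impossible inside a group. Hence $v_t(k)<\theta<v_t(k+1)$ at some cut $k$ between old groups. That cut was intact at time $t-1$, so
$$v_t(k+1)-v_t(k)\le p_t(k)-p_t(k+1)\le\omega(k,k+1).$$
Thus the range of $v_t$ on $[a,b]$ is covered by the ranges of the old groups, together with one interval of length at most $\omega(k,k+1)$ for each cut $k$ between them. These lengths sum to at most $\tau\omega(a,b)$, which proves (1).

*Conclusion.* Let $L_0$ and $L_1$ be the distances driven in Steps 1 and 2, and let $x'=(L_1/L)x\in\Pi(L_1\lambda)$. The vehicles in the last group at the final time held the last positions throughout Step 2. Their total usage in that step is therefore at most their total in $x'$. So their average final key is at least
$$\min_j\,(B_j-x'_j)\ \ge\ \min_j\,(B_j-x_j)+L_0\lambda_n .$$
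This group contains the smallest key, which by (1) is at most $\tau\omega$ below the average. Finally, $B_j-u_j$ is at least the final key of $j$ minus $L_0\lambda_1$, and $L_0(\lambda_1-\lambda_n)\le\tau\omega$. ∎

With $B_j=A_j/\delta_j$, the algorithm maximizes the smallest remaining driving range to within $2\tau\omega$. It then uses only each vehicle's initial range and measured consumption. Other budgets give the two objectives of Chen and Hall (2026a).

**Corollary 1.** *Let*
$$\epsilon=2\Big\lceil\frac nK\Big\rceil\frac{D_{\max}}{L}\cdot\frac{\eta_n-\eta_1}{1-\eta_n}.$$
*For each of the problems $n,m\mid\pi_1,pc\le K\mid MU$ and $n,m\mid\pi_1,pc\le K\mid TU$, a polynomial-time algorithm either proves infeasibility or finds a $K$-limited schedule with $\delta_ju_j\le(1+\epsilon)A_j$ for all $j$. The objective value of this schedule is at most $1+\epsilon$ times that of any feasible schedule, even one with unlimited moves.*

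**Proof:** Minimize the objective over $x\in\Pi(L\lambda)$ subject to $\delta_jx_j\le A_j$. This is a linear program in a doubly stochastic matrix, and it is a relaxation of the problem. If it is feasible, run Algorithm Budget with $B$ equal to an optimal solution $x$. Since $x_j\ge L\lambda_n$, we obtain $u_j\le x_j+2\tau\omega\le(1+\epsilon)x_j$. ∎

For example, with $n=15$, $K=2$, 100 equal segments, and savings rates from 4% to 18%, we have $\epsilon<0.028$. Some tolerance in the constraints is unavoidable unless P = NP, because exact feasibility is NP-hard. When batteries are large enough that every schedule is feasible, the corollary gives an ordinary $(1+\epsilon)$-approximation.

**Proposition 1.** *Let $m\ge\tau$ and $D_t=D_{\max}$ for all $t$. There are budgets $B\in\Pi(L\lambda)$ for which every $K$-limited schedule exceeds some budget by at least $\frac1K\sum_{k=1}^n\omega(k,n)$. This equals $n\omega/(2K)$ when $\eta$ is linear, and $(n-1)\omega/K$ when $\eta_1=\eta_{n-1}$.*

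**Proof:** Let $B$ be a permutation of $L\lambda$ that gives $L\lambda_n$ to the initial leader. On segment $t$, that vehicle is no further back than position $k_t=\min\{n,1+(t-1)K\}$. Its excess is at least $\sum_t\omega(k_t,n)$. The bound follows because $\omega(k,n)$ is non-increasing in $k$. ∎

## 5 Minimizing the Energy Reserve

When vehicles recharge along the route, it is not enough to control their total usage. They must stay close to the plan on every stretch, and the plan itself may be revised.

We therefore suppose that $D_t$ and $x_t\in\Pi(p_t)$ are revealed at location $t$. A *policy* then moves each vehicle at most $K$ positions, and segment $t$ is driven. The *reserve* needed for the journey is
$$\max_j\ \max_{0\le s\le t\le m}\ \sum_{r=s+1}^{t}\big(y_r(j)-x_r(j)\big).$$
In this section we allow moves at location 1. Forbidding them adds at most $\omega$, since the policy can be started at location 2.

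### 5.1 A linear program for the savings profile

Call a sorted vector $\mu\in\mathbb R^n$ *admissible* if
$$\sum_{i=a}^b|\mu_i-\theta|\ \ge\ (b-a+1)\,\omega(a,b)\qquad\text{for all }a<b\text{ and all }\theta\in\mathbb R.\tag{2}$$
Let $\Gamma$ be the minimum of $\mu_1-\mu_n$ over admissible vectors. The left side of (2) is smallest when $\theta$ is a median. In terms of the gaps $g_k=\mu_k-\mu_{k+1}\ge0$, condition (2) therefore reads
$$\sum_{k=a}^{b-1}\min\{k-a+1,\ b-k\}\,g_k\ \ge\ (b-a+1)\,\omega(a,b)\qquad\text{for all }a<b.\tag{3}$$
Thus $\Gamma=\min\sum_kg_k$ is the value of a linear program, and enlarging gaps preserves admissibility.

**Proposition 2.** *Let $\Lambda=\sum_{k=1}^{n-1}\omega(1,k+1)/k$. Then $\Lambda\le\Gamma\le4\omega(1+2\ln n)$. If the increments $\eta_{k+1}-\eta_k$ are non-increasing, then also $\Gamma\le4\Lambda$.*

**Proof:** With $a=1$, condition (3) implies $\sum_{k<b}kg_k\ge b\,\omega(1,b)$. Dividing by $b(b-1)$ and summing over $b$ gives $\sum_kg_k\ge\Lambda$.

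With $s=b-a+1$, the coefficients in (3) sum to $\lfloor s^2/4\rfloor\ge s(s-1)/4$. Hence
$$g_k=4\max_{a\le k<b}\frac{\omega(a,b)}{b-a}$$
is feasible. It satisfies $g_k\le4\sum_i\omega(i,i+1)/(|i-k|+1)$, and summing over $k$ gives the general upper bound. If the increments are non-increasing, the maximum is attained at $(a,b)=(1,k+1)$, which gives $\Gamma\le4\Lambda$. ∎

Thus $\Gamma=\Theta(\omega)$ for a linear profile, and $\Gamma=\Theta(\omega\log n)$ when only a fixed number of front positions differ from the rest.

The next lemma shows that complete sorting preserves the bounds given by an admissible vector. For a threshold $\theta$, let
$$F(v)=\sum_i(v(i)-\theta)^+=\max_{0\le l\le n}\big(\sigma_l(v)-l\theta\big).$$

**Lemma 2.** *Let $\mu$ be admissible, and let $p$ be sorted with $p(a)-p(b)\le\omega(a,b)$ for all $a<b$. If $h$ is sorted and $h\prec\mu+p$, then $F(h-p)\le F(\mu)$ for every $\theta$.*

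**Proof:** Let $z_i=h(i)-p(i)-\theta$. Let $Z_l$ and $M_l$ be the sums of $z_i$ and of $\mu_i-\theta$, respectively, over $i\le l$. By assumption, $Z_l\le M_l$. If the positive $z_i$ form a prefix, of length $l$, then $F(h-p)=Z_l\le M_l\le F(\mu)$.

Otherwise, let $a$ be the first index with $z_a\le0$ and let $b$ be the last with $z_b>0$, so that $a<b$. Since $h$ is sorted, for $a\le i\le b$ we have
$$z_b-(p(i)-p(b))\le z_i\le z_a+(p(a)-p(i)).$$
Hence $|z_i|\le\omega(a,b)$ on $[a,b]$. Using (2),
$$2F(h-p)=Z_{a-1}+Z_b+\sum_{i=a}^b|z_i|\ \le\ M_{a-1}+M_b+\sum_{i=a}^b|\mu_i-\theta|.$$
The right side equals $2M_{a-1}+2\sum_{i=a}^b(\mu_i-\theta)^+$, which is at most $2F(\mu)$. ∎

### 5.2 Upper bound

A vehicle's *surplus* is its planned usage so far minus its actual usage so far.

**Algorithm Track**

**Step 0:** Set all keys to zero, and let $t=1$.

**Step 1:** Add $x_t(j)$ to the key of each vehicle $j$, and perform $K$ rounds.

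**Step 2:** Drive segment $t$, and subtract $y_t(j)$ from the key of each vehicle $j$. The keys now equal the surpluses. If $t<m$, increase $t$ by one and return to Step 1.

**Theorem 2.** *For every fractional plan, of any length, Algorithm Track needs a reserve of at most*
$$\Gamma+\frac{64(n-1)\,\omega}{K}.$$

**Proof:** Scale so that $\omega=1$, and let $\kappa=64/K$. Add $\kappa$ to every gap of an optimal admissible vector, and translate the result so that its entries sum to zero. This gives an admissible $\mu$ with
$$\mu_i-\mu_{i+1}\ge\kappa,\qquad\mu_1-\mu_n=\Gamma+\kappa(n-1).$$

Let $v_t$ list the surpluses by position after segment $t$. Listing $x_t$ by the positions held before the rounds at location $t$, we have
$$v_t=N_t(v_{t-1}+x_t)-p_t .$$
Extend this recursion to $t\le0$ by setting $v_t=x_t=p_t=0$ and continuing the alternation of rounds backward. All entries of $x_t$ and $p_t$ lie in $[p_t(n),p_t(1)]$. So Lemma 1(iii) gives
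$$\|v_t-N_t\cdots N_{t'+1}(v_{t'})\|_\infty\le t-t'\qquad(t'<t).\tag{4}$$

We show that $v_t\prec\mu$ for all $t$. Every surplus then stays in $[\mu_n,\mu_1]$. This proves the theorem, because a vehicle's excess usage over a stretch equals the decrease in its surplus.

The entries of $v_t$ sum to zero, and the claim holds for $t\le0$. Suppose it first fails at time $T$, with $\sigma_k(v_T)>\sigma_k(\mu)$ for some $1\le k<n$. Fix
$$\theta=\tfrac12(\mu_k+\mu_{k+1}),\qquad H=F(\mu)=\sigma_k(\mu)-k\theta .$$
Then
$$F(v_T)>H.\tag{5}$$
Since the gaps of $\mu$ are at least $\kappa$, we also have
$$\sigma_l(v_t)-l\theta\ \le\ \sigma_l(\mu)-l\theta\ \le\ H-\tfrac\kappa2(l-k)^2\qquad(t<T,\ 0\le l\le n).\tag{6}$$

For an integer $w\ge0$, call a vector *$(w,d)$-split* if

- its entries in positions $i\le k-w$ are at least $\theta+d$, and
- its entries in positions $i>k+w$ are at most $\theta-d$.

Rounds preserve this property. Hence, by (4), if $v_{t-1}$ is $(w,d)$-split then $v_t$ is $(w,d-1)$-split.

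**Claim.** *For every $s\in\{1,2,4,\dots\}$, the vector $v_{T-s}$ is $(\lfloor Ks/4\rfloor,s)$-split.*

The claim is vacuous for large $s$. We assume it for $2s$ and prove it for $s$. Let $w=\lfloor Ks/2\rfloor$ and $z=v_{T-2s}$, so that $z$ is $(w,2s)$-split.

*(a) The value $F(z)$ is close to $H$.* For $T-2s<t\le T$, the vector $v_t$ is $(w,0)$-split. Hence $F(v_t)=\sum_{i\in X}(v_t(i)-\theta)$ for a set $X$ that contains all positions up to $k-w$ and none beyond $k+w$. Let $Y=\{1,\dots,|X|\}$.

On segment $t$, the vehicles in positions $X$ have planned usage at most $\sum_{i\in Y}p_t(i)$. Their actual usage is $\sum_{i\in X}p_t(i)$. The sets $X\setminus Y$ and $Y\setminus X$ are disjoint, have equal size, and lie in $\{k-w+1,\dots,k+w\}$. So each has at most $w$ elements, and the total surplus of these vehicles grows by at most $w$.

It follows that $F(v_t)\le F(v_{t-1})+w$. Summing over $t$ and using (5),
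$$F(z)>H-2sw\ge H-Ks^2.\tag{7}$$

*(b) Few entries of $z$ are near $\theta$.* Let $P$ be the number of entries of $z$ that are at least $\theta+2s$. Let $Q$ be the number that exceed $\theta-2s$, and let $r=\max\{|P-k|,|Q-k|\}$. Exactly $Q-P\le2r$ entries lie strictly within $2s$ of $\theta$. Thus, for both $l=P$ and $l=Q$,
$$\sigma_l(z)-l\theta\ \ge\ F(z)-4sr .$$
Together with (6) and (7), this gives
$$\tfrac\kappa2r^2<Ks^2+4sr .$$
If $r\ge Ks/4$, then the left side is at least $8sr$ and the right side is at most $8sr$, a contradiction. Therefore $r\le\lfloor Ks/4\rfloor$.

*(c) There is time to sort these entries.* Clip the entries of $z$ to the interval $[\theta-2s,\theta+2s]$. Since $z$ is $(w,2s)$-split and $2w\le Ks$, Lemma 1(ii) shows that $Ks$ rounds sort the clipped vector.

Clipping commutes with rounds. Hence $N_{T-s}\cdots N_{T-2s+1}(z)$ is at least $\theta+2s$ in its first $P$ positions, and at most $\theta-2s$ after position $Q$. By (b), it is $(\lfloor Ks/4\rfloor,2s)$-split. By (4), it is within $s$ of $v_{T-s}$ in every position. This proves the claim.

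*The last segment.* Take $s=1$ and $w=\lfloor K/4\rfloor$ in the claim. Write $p=p_T$ and $h=v_{T-1}+x_T$. Since $p(1)-p(n)\le1$, the entries of $h$ are at least $\theta+p(1)$ up to position $k-w$. They are at most $\theta+p(n)$ after position $k+w$.

Let $c$ denote clipping to $[\theta+p(n),\theta+p(1)]$, and let $h^{\downarrow}$ be $h$ sorted. Since $2w\le K$, Lemma 1 gives
$$c(N_T(h))=c(h^{\downarrow}).$$
For every real $\xi$ and every position $i$,
$$(\xi-p(i)-\theta)^+=(c(\xi)-p(i)-\theta)^++(\xi-p(1)-\theta)^+ .$$
Sum this identity over the entries of $N_T(h)$, and also over those of $h^{\downarrow}$. The first terms agree position by position, and the sum of the second terms does not depend on the order. Hence
$$F(v_T)=F(N_T(h)-p)=F(h^{\downarrow}-p).$$

Finally, $v_{T-1}\prec\mu$ and $x_T\prec p$ imply $h^{\downarrow}\prec\mu+p$. Lemma 2 now gives $F(v_T)\le H$, which contradicts (5). ∎

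### 5.3 Lower bound

For a sorted $p\in\mathbb R^s$, call a set $W\subseteq\mathbb R^s$ *$p$-safe* if

- it is nonempty and compact, and its members all have the same sum, and
- for every $v\in W$ and $x\in\Pi(p)$, some permutation $y$ of $p$ satisfies $v+x-y\in W$.

Let $G(v)=\sum_{i<j}|v(i)-v(j)|$. We first show that every safe set contains a widely spread vector.

**Lemma 3.** *Let $d=p(1)-p(s)$. Every $p$-safe set contains a vector $v$ with $G(v)\ge s^2d/80$.*

**Proof:** Assume $d>0$. Let $\rho$ be the $\ell_1$-diameter of $W$, and let $\bar p$ be the constant vector with the same sum as $p$. Taking $x=\bar p$ shows that
$$\rho\ge\|p-\bar p\|_1\ge d.\tag{8}$$
After negating $W$ and $p$ and re-sorting $p$ if necessary, at least $s/2$ entries of $p$ are at most $p(1)-d/2$.

Start from any $v_0\in W$ with $x_1=\bar p$. Given $x_t$, choose a permutation $y_t$ of $p$ such that $v_t=v_{t-1}+x_t-y_t\in W$. Choose $j_t$ with $y_t(j_t)=p(1)$, and let $E_t=\{i:y_t(i)\le p(1)-d/2\}$. Form $x_{t+1}$ from $y_t$ by subtracting $d/2$ from entry $j_t$ and spreading this amount evenly over $E_t$.

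Moving $d/2$ from $j_t$ to a single $i\in E_t$ gives a convex combination of $y_t$ and a transposition of $y_t$. The vector $x_{t+1}$ is an average of such vectors, so it lies in $\Pi(p)$.

Let $T=\lfloor s/4\rfloor$ and $J=\{j_1,\dots,j_T\}$, and consider
$$e=\sum_{t=1}^T(x_{t+1}-y_t)=(v_{T+1}-v_0)+(y_{T+1}-\bar p).$$
Each term of the sum removes $d/2$ from $J$ and returns at most $|J|d/s\le d/4$ to it. Since the entries of $e$ sum to zero, $\|e\|_1\ge Td/2$. On the other hand, (8) gives $\|e\|_1\le2\rho$.

Hence $16\rho\ge(s-3)d$. With (8), this gives $\rho\ge sd/19$. Some $v\in W$ is therefore at $\ell_1$-distance at least $sd/38$ from the constant vector $\bar v$ with the same sum. For this vector,
$$G(v)\ge\tfrac s2\|v-\bar v\|_1\ge s^2d/76.\qquad∎$$

**Theorem 3.** *Fix any $n$, $K$ and $\eta$. Suppose a deterministic online policy needs a reserve of at most $R$ for every fractional plan whose segments all have length $D_{\max}$. Then*
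$$R\ \ge\ \max\Big\{\frac{\Gamma}{80},\ \frac{(n-1)\,\omega}{8K}\Big\}.$$

**Proof:** Let $p=D_{\max}\lambda$. In this proof, usage vectors are indexed by vehicle. Define
$$q_0=0,\qquad q_t=(q_{t-1}+y_t-x_t)^+ .\tag{9}$$
Then $q_t(j)$ is the largest excess usage of vehicle $j$ over a stretch ending at $t$. So $q_t\in[0,R]^n$.

Take the closure of the set of pairs $(q_t,\text{current order})$ that occur under the policy. From each pair in this compact set, and for each $x\in\Pi(p)$, some permitted move leads by (9) to another pair in the set. For limit points, this holds because there are only finitely many orders.

Retain the pairs that maximize $\sum_jq(j)$. The entries of $y-x$ sum to zero, so any truncation in (9) would increase this sum. Hence the successor of a retained pair is retained, and its first component is exactly $q+y-x$.

*The term $(n-1)\omega/(8K)$.* Start from a retained pair. Let $i$ and $j$ be the first and last vehicles in its order, and let $r=\lfloor(n-1)/(2K)\rfloor$. For $r$ segments, let the plan be a permutation of $p$ with $x(i)=p(n)$ and $x(j)=p(1)$.

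Vehicle $i$ stays ahead of $j$ throughout these segments, so $q(i)-q(j)$ grows by at least $\omega$ on each. Thus $2R\ge r\omega$. Also, one segment with $x=\bar p$ changes some difference of two entries of $q$ by $\omega$, so $2R\ge\omega$. The bound follows because $\max\{r,1\}\ge(n-1)/(4K)$.

*The term $\Gamma/80$.* The vectors $-q$ from the retained pairs form a $p$-safe set $W\subseteq[-R,0]^n$. Choose $\mu\in W$ to maximize $G$, and label the vehicles so that $\mu$ is sorted. We show that $80\mu$ is admissible. This gives $\Gamma\le80(\mu_1-\mu_n)\le80R$.

Fix an interval $I=[a,b]$ of size $s\ge2$, and write $v_I$ for the restriction of $v$ to $I$. Let
$$P_l(v)=v(1)+\dots+v(l),\qquad C=\{1,\dots,a-1\}\cup\{b,\dots,n\}.$$
Among the vectors $v\in W$ with $P_l(v)\ge P_l(\mu)$ for all $l\in C$, let $W'$ consist of those that maximize $\sum_{l\in C}P_l(v)$.

Consider $v\in W'$ and a vector $x$ that equals $p$ outside $I$ and has $x_I\in\Pi(p_I)$. Choose a permutation $y$ of $p$ with $v+x-y\in W$. For $l\in C$ we have $P_l(x)=P_l(p)\ge P_l(y)$. The definition of $W'$ forces equality for each such $l$. Hence $y$ equals $p$ outside $I$, the vector $y_I$ is a permutation of $p_I$, and $v+x-y\in W'$.

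Now fix one member of $W'$, and take all members that agree with it outside $I$. We have shown that their restrictions to $I$ form a $p_I$-safe set. By Lemma 3, some $v\in W'$ satisfies
$$G(v_I)\ge s^2\omega(a,b)/80 .$$

Let $\Phi(v)=\sum(v(i)-v(j))$, where the sum is over pairs $i<j$ that are not both in $I$. The coefficient of $v(i)$ is $n+1-2i$ outside $I$, and $n+1-a-b$ on $I$. These coefficients are non-increasing in $i$ and constant on $I$. Since $v$ and $\mu$ have the same sum, summation by parts gives $\Phi(v)\ge\Phi(\mu)$. Therefore
$$\Phi(\mu)+G(\mu_I)=G(\mu)\ \ge\ G(v)\ \ge\ \Phi(v)+G(v_I)\ \ge\ \Phi(\mu)+G(v_I).$$
For every $\theta$, the triangle inequality now gives
$$s\sum_{i\in I}|\mu_i-\theta|\ \ge\ G(\mu_I)\ \ge\ s^2\omega(a,b)/80 .$$
This is condition (2) for $80\mu$. ∎

Theorems 2 and 3 show that the optimal online reserve is $\Theta(\omega n/K+\Gamma)$, with absolute constants. By Proposition 2, it is $\Theta(\omega n/K)$ for every profile when $K\le n/\ln n$. Raising $K$ beyond $n\omega/\Gamma$ improves it by at most a constant factor.

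## 6 Extensions

### 6.1 En-route charging

A *charging plan* consists of a fractional plan and the amount of energy that each vehicle buys at each location. The planned battery levels must not exceed the battery capacities. Let $\bar R$ be the bound in Theorem 2.

**Corollary 2.** *Suppose a charging plan keeps each vehicle $j$ at least $\delta_j\bar R$ above its minimum battery level. Run Algorithm Track, and let each vehicle buy its planned amounts, stopping early whenever its battery is full. Then no vehicle falls below its minimum level, and no purchase exceeds the plan.*

**Proof:** Let $f$ be the planned level of vehicle $j$ minus its actual level, divided by $\delta_j$. Driving segment $t$ adds $y_t(j)-x_t(j)$ to $f$. Charging either leaves $f$ unchanged or fills the battery, after which $f\le0$. By induction, $f\le q_t(j)$ after segment $t$, where $q_t$ is defined by (9). Theorem 2 gives $q_t(j)\le\bar R$. ∎

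With linear prices and linear limits on the energy supplied at each station, a cheapest such plan is found by linear programming. The margin does not depend on the number of segments or charging stops. The part of the plan not yet driven may be revised at any time.

### 6.2 Savings rates that vary between segments

Wind, speed and gradient can change the savings profile along the route.

**Corollary 3.** *Let each $p_t$ be an arbitrary sorted vector with $p_t(1)-p_t(n)\le\omega$. Then Algorithm Track needs a reserve of at most $(4+64/K)(n-1)\omega$.*

**Proof:** The proof of Theorem 2 uses only that each $p_t$ is sorted and satisfies $p_t(a)-p_t(b)\le\omega(a,b)$. Replace every $\omega(a,b)$ with $a<b$ by $\omega$. The gaps $g_k=4\omega$ then satisfy (3). ∎

After rescaling, this setting contains the variable-processor cup game. That game requires backlog $\Omega(n)$ even with unlimited moves (Kuszmaul and Westover 2021). Corollary 3 shows that one round of neighbor exchanges per step already achieves this order.

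## 7 Concluding Remarks

Limiting position changes costs each vehicle an amount of energy that does not grow with the journey. An operator can therefore plan by linear programming, set aside a fixed margin, and carry out the plan through exchanges between neighbors. For plans revealed online, we have determined the necessary margin up to a constant factor, for every platoon size, move limit and savings profile.

Several questions remain. The constants in Theorems 2 and 3 are far apart, and we have not optimized them. The lower bound $\Gamma/80$ relies on a plan that reacts to the policy and may be very long. We do not know whether a reserve of $O(\omega n/K)$ always suffices when a changing plan is known in advance. For journeys of only $O(n/K)$ segments, Proposition 1 shows that the fractional benchmark can be out of reach, so an approximation scheme for that range would need a stronger relaxation. Finally, our analysis assumes a fixed set of vehicles, and does not cover vehicles that join or leave along the route.
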